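\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Short Proof of Support Recovery for Multi-stage Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\by}{{\mathbf y}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\rE}{{\mathbf E}}
\newcommand{\sgn}{{\mathrm{sgn}}}
\newcommand{\Fr}{{\mathrm{supp}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}

\begin{document}

\maketitle

\begin{abstract}
T.~Zhang proved that, under a sparse eigenvalue condition, multi-stage convex relaxation with the capped-$L_1$ penalty
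finds the support of a sparse target in logarithmically many stages, even if the nonzero coefficients exceed the noise level
by only a constant factor. This paper gives a short, self-contained proof of that theorem with no loss in any constant.
Apart from a union bound for the noise, the argument consists of one comparison of objective values, one variance computation
based on Maurey's sampling method, and a count of the wrongly penalized features.
It also shows that the upper sparse eigenvalue in the hypothesis can be replaced by the largest diagonal entry of the Gram matrix.
\end{abstract}

\section{Introduction}

Let $X \in \R^{n\times p}$ be a fixed design matrix, and suppose that the response is
\begin{equation}
\by = X\bar{\bw} + \epsilon , \label{eq:model}
\end{equation}
where the noise vector $\epsilon$ has independent centered entries. Write $\Fr(\bw)=\{j:\bw_j\neq 0\}$ and
$\|\bw\|_0=|\Fr(\bw)|$. The task in feature selection is to identify $\bar{F}=\Fr(\bar{\bw})$,
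whose size $\bar{k}=|\bar{F}|\geq 1$ is typically much smaller than $p$.

Lasso \cite{Tib96} does this only for designs that satisfy an irrepresentable condition \cite{ZhaoYu06}.
Under sparse eigenvalue conditions one may threshold the Lasso solution, but the resulting guarantee asks the nonzero
coefficients to exceed the noise level by a factor of order $\sqrt{\bar{k}}$; see \cite{CHZhang10}.
T.~Zhang \cite[Theorem 1]{Zhang13} showed that the multi-stage convex relaxation of \cite{Zhang10} avoids this factor.
His proof goes through eight lemmas, two of which are quoted without proof from \cite{Zhang09}.

Reweighted Lasso procedures have since been studied in greater generality. Huang and Zhang \cite{HuangZhang12} gave
multi-stage estimation bounds in terms of invertibility factors over a cone. Fan, Xue and Zou \cite{FXZ14} gave a short argument
that two reweighting steps suffice after a good initialization, but starting from Lasso under a restricted eigenvalue condition
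brings back the factor $\sqrt{\bar{k}}$. Fan, Liu, Sun and Zhang \cite{FLSZ18} and Pan, Sun and Zhou \cite{PSZ21} obtained exact
recovery without this factor for more general losses and penalties, under hypotheses and constants of their own.

The aim here is a proof of the original theorem, from its own hypotheses and with its own constants, that is short when written
out in full. We keep the plan of \cite{Zhang13}: compare each iterate with the least squares fit on $\bar{F}$, and show that
a set of bad coordinates shrinks geometrically. The tool that shortens it is Maurey's sampling method \cite{Pisier81}.
This method was applied to restricted eigenvalues by Rudelson and Zhou \cite{RudelsonZhou13}, and the form we need is a variant of
the arguments of Oliveira \cite[Lemma 5.1]{Oliveira13} and of Lecu\'e and Mendelson \cite[Lemma 2.7]{LecueMendelson17}.
The observation that column norms can stand in for upper sparse eigenvalues also comes from these last two papers.
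No result of the papers above is assumed in the proof.

\section{Multi-Stage Convex Relaxation with the Capped-$L_1$ Penalty}

Fix a regularization level $\lambda>0$ and a threshold $\theta>0$. The procedure of \cite{Zhang10,Zhang13} approaches the nonconvex objective
\[
\frac{1}{n}\|X\bw-\by\|_2^2+\lambda\sum_{j=1}^p\min(|\bw_j|,\theta)
\]
through a sequence of weighted Lasso problems. It starts from $\lambda_j^{(0)}=\lambda$ for all $j$, and for $\ell=1,2,\ldots$ it computes
\begin{equation}
\hat{\bw}^{(\ell)}\in\arg\min_{\bw\in\R^p}\left[\frac{1}{n}\|X\bw-\by\|_2^2+\sum_{j=1}^p\lambda_j^{(\ell-1)}|\bw_j|\right],
\qquad
\lambda_j^{(\ell)}=\lambda\, I(|\hat{\bw}_j^{(\ell)}|\leq\theta). \label{eq:stage}
\end{equation}
Thus the first stage is Lasso, and each later stage leaves unpenalized the coordinates that have just exceeded $\theta$.
If there are several minimizers, any one may be taken.

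\section{Theoretical Analysis}

The noise condition and the design parameters are those of \cite{Zhang13}.

\begin{assumption}\label{assump:noise}
The entries of $\epsilon$ in (\ref{eq:model}) are independent, and for some $\sigma\geq 0$ they satisfy
$\rE\, e^{t\epsilon_i}\leq e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

\begin{definition}
Let $A=n^{-1}X^\top X$. The sparse eigenvalues $\rho_+(k)$ and $\rho_-(k)$ are the largest and the smallest value of
$\bw^\top A\bw$ over vectors with $\|\bw\|_2=1$ and $\|\bw\|_0\leq k$.
\end{definition}

The function $\rho_+$ is nondecreasing, $\rho_-$ is nonincreasing, and $\rho_+(1)=\max_j A_{jj}$.

Theorem 1 of \cite{Zhang13} states the following. Let Assumption~\ref{assump:noise} hold, let $\eta\in(0,1)$, and suppose that
\begin{equation}
\lambda\geq 7\sigma\sqrt{2\rho_+(1)\ln(2p/\eta)/n},\qquad \min_{j\in\bar{F}}|\bar{\bw}_j|>2\theta . \label{eq:levels}
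\end{equation}
Suppose also that for some sparsity level $s\geq 1.5\bar{k}$,
\begin{equation}
\frac{\rho_+(s)}{\rho_-(1.5\bar{k}+2s)}\leq 1+\frac{2s}{3\bar{k}},\qquad \theta>\frac{9\lambda}{\rho_-(1.5\bar{k}+s)} . \label{eq:old}
\end{equation}
Then with probability larger than $1-\eta$, we have $\Fr(\hat{\bw}^{(\ell)})=\bar{F}$ for all
\begin{equation}
\ell>\left\lfloor\frac{0.5\ln\bar{k}}{\ln(\rho_-(1.5\bar{k}+s)\theta/(6\lambda))}\right\rfloor+1 . \label{eq:oldL}
\end{equation}

We prove it in a somewhat stronger form. Let $\tilde{\bw}$ be the minimizer of $\|X\bw-\by\|_2^2$ among vectors supported in $\bar{F}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assump:noise} and (\ref{eq:levels}) hold. Suppose that for some integer $s\geq 1$ we have $\rho_-(\bar{k}+2s)>0$ and
\begin{equation}
\frac{\rho_+(1)}{\rho_-(\bar{k}+2s)}\leq 1+\frac{2s}{3\bar{k}},\qquad \theta>\frac{6\lambda}{\rho_-(\bar{k}+s)} . \label{eq:new}
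\end{equation}
Then with probability larger than $1-\eta$, we have $\hat{\bw}^{(\ell)}=\tilde{\bw}$ and $\Fr(\hat{\bw}^{(\ell)})=\bar{F}$ for all $\ell>L$, where
\[
L=\left\lfloor\frac{0.5\ln\bar{k}}{\ln(\rho_-(\bar{k}+s)\theta/(6\lambda))}\right\rfloor+1 .
\]
\end{theorem}

By the monotonicity of $\rho_\pm$, condition (\ref{eq:old}) implies (\ref{eq:new}) with the same $s$, and $L$ is at most the right side
of (\ref{eq:oldL}). Hence Theorem~\ref{thm:main} contains the theorem of \cite{Zhang13}.
(In that paper $s$ counts coordinates, so it is an integer. Section~\ref{sec:discussion} covers the reading of
(\ref{eq:old}) with fractional $s$ as well.) In addition, $\rho_+(s)$ has become $\rho_+(1)$, the constant $9$ has become $6$,
and the restriction $s\geq 1.5\bar{k}$ is gone.

\section{Proof of Theorem~\ref{thm:main}}

Much of the work in \cite{Zhang13} goes into bounding the full $2$-norm of $\bh=\hat{\bw}^{(\ell)}-\tilde{\bw}$.
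This takes two applications of the subgradient equations, two lemmas on the off-diagonal blocks of $A$, and an estimate for
the tail of $\bh$. We bound only the $\bar{k}$ largest entries of $\bh$. That is enough to count the large entries of $\bh$,
and also to decide that $\bh=0$. The remaining entries are then handled by sampling, and they enter only through their $1$-norm.

\subsection{Auxiliary lemmas}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. Put
\[
\rho=\rho_-(\bar{k}+s),\qquad \rho'=\rho_-(\bar{k}+2s).
\]
For an index set $S$, the vector $\bh_S\in\R^p$ agrees with $\bh$ on $S$ and is zero elsewhere.
We write $X_j$ for the $j$-th column of $X$, $X_{\bar{F}}$ for the matrix of columns in $\bar{F}$, and $e_j$ for the $j$-th coordinate vector.

The first lemma is the noise bound of \cite[Lemma 3]{Zhang13}, with the same proof.

\begin{lemma}\label{lem:noise}
The vector $\hat{\epsilon}=n^{-1}X^\top(X\tilde{\bw}-\by)$ vanishes on $\bar{F}$, and with probability larger than $1-\eta$,
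\begin{equation}
\|\hat{\epsilon}\|_\infty\leq\lambda/7,\qquad \|\tilde{\bw}-\bar{\bw}\|_\infty\leq\theta/6 . \label{eq:event}
\end{equation}
\end{lemma}
\begin{proof}
The normal equations give $\hat{\epsilon}_{\bar{F}}=0$. Let $P$ be the orthogonal projection onto the range of $X_{\bar{F}}$. Then
\begin{align*}
j\notin\bar{F}:&\quad \hat{\epsilon}_j=\bu_j^\top\epsilon, && \bu_j=(PX_j-X_j)/n, && \|\bu_j\|_2^2\leq\rho_+(1)/n,\\
j\in\bar{F}:&\quad \tilde{\bw}_j-\bar{\bw}_j=\bu_j^\top\epsilon, && \bu_j=X_{\bar{F}}(X_{\bar{F}}^\top X_{\bar{F}})^{-1}e_j, && \|\bu_j\|_2^2\leq 1/(n\rho).
\end{align*}
By the Chernoff bound, each of the $p$ events $|\bu_j^\top\epsilon|>\sigma\|\bu_j\|_2\sqrt{2\ln(2p/\eta)}$ has probability less than $\eta/p$.
If none of them occurs, then by (\ref{eq:levels}), $|\bu_j^\top\epsilon|$ is at most $\lambda/7$ for $j\notin\bar{F}$, and at most
$\lambda/(7\sqrt{\rho_+(1)\rho})\leq\lambda/(7\rho)<\theta/6$ for $j\in\bar{F}$.
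\end{proof}

The second lemma adapts the sampling argument of \cite{Oliveira13,LecueMendelson17}. To reach the required constants,
we sample only outside $S$ and use two sample sizes.

\begin{lemma}\label{lem:sample}
If $|S|=\bar{k}$ and $\|\bh_{S^c}\|_1^2\leq 2\bar{k}\|\bh_S\|_2^2$, then $\rho\|\bh_S\|_2^2\leq 5\,\bh^\top A\bh$.
\end{lemma}
\begin{proof}
Write $a=\|\bh_S\|_2$, $b=\|\bh_{S^c}\|_1$ and $q=\bh^\top A\bh$. If $b=0$ then $\rho a^2\leq q$, so assume $b>0$.
For $m\in\{s,2s\}$, let $\bv_1,\ldots,\bv_m$ be independent random vectors, each equal to $b\,\sgn(\bh_j)e_j$ with probability
$|\bh_j|/b$ for $j\notin S$. Set
\[
\bz=\bh_S+(\bv_1+\cdots+\bv_m)/m .
\]
The vector $\bz_{S^c}$ has at most $m$ nonzero entries, and its $1$-norm is $b$ because draws of the same coordinate have the same sign.
Hence $\|\bz\|_0\leq\bar{k}+m$ and $\|\bz\|_2^2\geq a^2+b^2/m$. Since the $\bv_i$ are independent with mean $\bh_{S^c}$,
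\[
\rho_-(\bar{k}+m)\left(a^2+\frac{b^2}{m}\right)\leq\rE\,\bz^\top A\bz
=q+\frac{\rE\,\bv_1^\top A\bv_1-\bh_{S^c}^\top A\bh_{S^c}}{m}\leq q+\rho_+(1)\frac{b^2}{m} .
\]
By (\ref{eq:new}), $\rho_+(1)-\rho_-(\bar{k}+m)\leq\rho_+(1)-\rho'\leq 2s\rho'/(3\bar{k})$. Together with $b^2\leq 2\bar{k}a^2$, this gives
\begin{equation}
\rho_-(\bar{k}+m)\,a^2\leq q+\frac{4s}{3m}\,\rho'a^2 . \label{eq:m}
\end{equation}
The case $m=2s$ says that $\rho'a^2\leq 3q$. The case $m=s$ then says that $\rho a^2\leq q+4q$.
\end{proof}

Ideally the weight of a feature is $0$ on $\bar{F}$ and $\lambda$ off $\bar{F}$. We measure progress by the set of features with the wrong weight:
\[
B^{(\ell)}=\{j\in\bar{F}:\lambda_j^{(\ell)}=\lambda\}\cup\{j\notin\bar{F}:\lambda_j^{(\ell)}=0\} .
\]

\begin{lemma}\label{lem:stage}
Suppose that (\ref{eq:event}) holds and $|B^{(\ell-1)}|\leq\bar{k}$. Let $\bh=\hat{\bw}^{(\ell)}-\tilde{\bw}$, and let $S$ index
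$\bar{k}$ entries of $\bh$ that are largest in absolute value. Then
\[
\|\bh_S\|_2\leq(5\lambda/\rho)\sqrt{|B^{(\ell-1)}|} .
\]
\end{lemma}
\begin{proof}
Write $B=B^{(\ell-1)}$. The objective in (\ref{eq:stage}) is no larger at $\tilde{\bw}+\bh$ than at $\tilde{\bw}$. Expanding the square,
\[
\bh^\top A\bh\leq\sum_{j=1}^p\left[-2\hat{\epsilon}_j\bh_j+\lambda_j^{(\ell-1)}\big(|\tilde{\bw}_j|-|\tilde{\bw}_j+\bh_j|\big)\right].
\]
For $j\in\bar{F}$ we have $\hat{\epsilon}_j=0$ and the weight is $\lambda I(j\in B)$, so the $j$-th term is at most $I(j\in B)\lambda|\bh_j|$.
For $j\notin\bar{F}$ we have $\tilde{\bw}_j=0$ and the weight is $\lambda-\lambda I(j\in B)$, so the term is at most $(2/7-1+I(j\in B))\lambda|\bh_j|$. Therefore
\begin{equation}
\bh^\top A\bh+\frac{5}{7}\lambda\|\bh_{\bar{F}^c}\|_1\leq\lambda\|\bh_B\|_1\leq\lambda\sqrt{|B|}\,\|\bh_S\|_2 , \label{eq:basic}
\end{equation}
where the last step uses the Cauchy--Schwarz inequality, $|B|\leq\bar{k}$, and the choice of $S$.
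As $|S|=|\bar{F}|$, the choice of $S$ and (\ref{eq:basic}) also give
$\|\bh_{S^c}\|_1\leq\|\bh_{\bar{F}^c}\|_1\leq(7/5)\sqrt{\bar{k}}\,\|\bh_S\|_2$.
Since $(7/5)^2<2$, Lemma~\ref{lem:sample} applies, and
$\rho\|\bh_S\|_2^2\leq 5\,\bh^\top A\bh\leq 5\lambda\sqrt{|B|}\,\|\bh_S\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event (\ref{eq:event}). There $|\tilde{\bw}_j|>11\theta/6$ for all $j\in\bar{F}$, so $\Fr(\tilde{\bw})=\bar{F}$.
Let $\beta=6\lambda/(\rho\theta)<1$.

Suppose that $|B^{(\ell-1)}|\leq\bar{k}$, and take $\bh$ and $S$ as in Lemma~\ref{lem:stage}. Every $j\in B^{(\ell)}$ has $|\bh_j|>5\theta/6$,
because either $|\hat{\bw}_j^{(\ell)}|\leq\theta$ and $|\tilde{\bw}_j|>11\theta/6$, or $|\hat{\bw}_j^{(\ell)}|>\theta$ and $\tilde{\bw}_j=0$.
Since $S$ indexes the $\bar{k}$ largest entries of $\bh$, Lemma~\ref{lem:stage} gives
\[
\min\big(|B^{(\ell)}|,\bar{k}\big)\leq\frac{\|\bh_S\|_2^2}{(5\theta/6)^2}\leq\beta^2|B^{(\ell-1)}|<\bar{k} .
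\]
The minimum must therefore equal $|B^{(\ell)}|$. Starting from $B^{(0)}=\bar{F}$, induction yields
\[
|B^{(\ell)}|\leq\beta^{2\ell}\,\bar{k}\qquad\text{for all }\ell\geq 0 .
\]
The definition of $L$ makes $\beta^{2L}\bar{k}<1$, so $B^{(\ell-1)}$ is empty whenever $\ell>L$.
For such $\ell$, Lemma~\ref{lem:stage} shows that the largest entries of $\hat{\bw}^{(\ell)}-\tilde{\bw}$ are zero.
Hence $\hat{\bw}^{(\ell)}=\tilde{\bw}$, and its support is $\bar{F}$. \hfill\BlackBox

\section{Discussion}
\label{sec:discussion}

The support recovery theorem of \cite{Zhang13} follows from the two inequalities (\ref{eq:m}) and (\ref{eq:basic}).
The first involves only the design, and the only upper bound on $A$ that it needs is on the diagonal.
The second is the usual basic inequality for Lasso (see, e.g., \cite{BRT09}), centered at $\tilde{\bw}$. It needs no optimality conditions,
so Theorem~\ref{thm:main} remains true if each stage returns any point whose objective value is at most that of $\tilde{\bw}$.

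For exact minimizers there is a factor of two to spare. Let $Q$ be the objective in (\ref{eq:stage}). For $0<\delta<1$,
\[
Q(\hat{\bw}^{(\ell)})\leq Q(\hat{\bw}^{(\ell)}-\delta\bh)\leq(1-\delta)Q(\hat{\bw}^{(\ell)})+\delta Q(\tilde{\bw})-\delta(1-\delta)\,\bh^\top A\bh .
\]
Subtracting $Q(\hat{\bw}^{(\ell)})$, dividing by $\delta$ and letting $\delta\to0$ gives $Q(\hat{\bw}^{(\ell)})+\bh^\top A\bh\leq Q(\tilde{\bw})$.
Thus (\ref{eq:basic}) holds with $2\,\bh^\top A\bh$ in place of $\bh^\top A\bh$.

This spare factor covers the reading of (\ref{eq:old}) in which $s\geq 1.5\bar{k}$ is any real number. Run the proof with
$\rho=\rho_-(1.5\bar{k}+s)$ and $\rho'=\rho_-(1.5\bar{k}+2s)$, and with the sample sizes
$m_1=\lfloor s+1/2\rfloor\geq 4s/5$ and $m_2=\lfloor 2s+1/2\rfloor\geq 12s/7$.
Then $\rho_-(\bar{k}+m_1)\geq\rho$ and $\rho_-(\bar{k}+m_2)\geq\rho'$, so (\ref{eq:m}) holds for both sizes.
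It gives first $\rho'a^2\leq 4.5q$ and then $\rho a^2\leq 8.5q$. Since $8.5/2<5$, Lemma~\ref{lem:stage} holds as stated,
and the rest of the proof is unchanged.

\end{document}
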